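# The limits of data-driven kNN regression at a point under a finite moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest-neighbor (kNN) estimation of a $\beta$-Hölder regression operator at a fixed point of a semi-metric space, when the errors only have a bounded conditional moment of order $q\ge2$. We bound from below the probability that every number of neighbors in a window gives an inaccurate estimate, and we construct a selector with a corresponding upper bound. Suppose that small balls of radius $r$ have probability of order $r^D$. An unweighted kNN mean then reaches the usual almost-complete rate $(\ln n/n)^{\beta/(2\beta+D)}$ throughout the model with a deterministic $k$ if and only if $q\ge4+D/\beta$, and with a data-driven $k$ if and only if $q\ge7/2+D/\beta$. For independent additive errors with a bounded density, the second threshold becomes $10/3+D/\beta$. We also obtain the exact rate exponents below these thresholds, and the analogous results for data-driven nonincreasing weights. As a consequence, the regression rates stated by Kara, Laksaci, Rachdi and Vieu for $q\ge2$ require more moments, whichever selector is used.

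**Keywords:** Functional data analysis; kNN estimator; Data-driven estimator; Almost-complete convergence; Heavy tails; Lower bound.

**Subject classifications:** 62G08, 62G20. Secondary: 60G50.

## 1. Introduction

Nearest-neighbor regression is governed by one integer, the number $k$ of responses that are averaged. Its multivariate theory is presented in [13], and the choice of $k$ from the data has been studied through cross-validation [1, 19] and through local rules [17]. For functional covariates, see [4, 18] for rates of convergence and [14] for recent work on integrated consistency. Following [9], functional rates are usually stated in the almost-complete sense: $Z_n=O_{a.co.}(z_n)$ means that $\sum_n\Pr(|Z_n|>Lz_n)<\infty$ for some $L$.

Kara et al. [16] brought data-driven choices into the functional theory. Their Theorem 3.1 and Corollary 4.1 state that, for a number of neighbors selected in a window $[k_1,k_2]$, the regression error at a fixed point is
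$$O\{\phi^{-1}(k_2/n)^\beta\}+O_{a.co.}\big(\sqrt{\ln n/k_1}\big),\tag{1}$$
where $\phi$ is the small-ball probability function. They require only a bounded conditional moment of some order $q\ge2$. We ask what the best possible selector can achieve under this assumption.

For deterministic $k$, the effect of heavy tails is classical: one large error spoils an average, so that deviation probabilities decay only polynomially [2, 5, 10, 12]. The admissible bandwidths in the almost-sure theory of Einmahl and Mason [8] likewise depend on the number of moments. The closest statistical work is that of Ben-Hamou and Guyader [3]. They find the minimax deviations for Lipschitz regression with finite variance and attain them by medians of local means. None of these results limits a data-driven kNN mean, because a selector can look at the responses and stop before the large error.

We prove lower bounds that hold even for a selector that knows the true regression value, and we show that a selector based on the data alone essentially attains them. For polynomial small-ball probabilities, choosing $k$ from the data saves exactly half a moment. It saves two thirds of a moment when the errors are additive with a bounded density. To obtain these gains, the window must contain values of $k$ that are too small for (1) to be informative. In a window that balances the two terms of (1) up to logarithms, there is no such gain, and (1) can fail for all selectors at once.

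The proofs reduce the problem to the *first* time a running mean comes within $\varepsilon$ of its target. The *last* time it misses by $\varepsilon$ is known to be of order $\varepsilon^{-2}$ [15]. Our bounds have the form "expected stopping time multiplied by the probability of one large error". This form is known for one-sided passage times of a fixed random walk; see Denisov and Shneer [6] and their references. Here the target interval shrinks and the walk can jump over it, which produces the exponents $3/2$ and $4/3$ below. To our knowledge, these bounds for data-driven $k$ are new.

Section 2 defines the estimators and Section 3 states the deviation bounds. Section 4 derives almost-complete rates, which Section 5 illustrates. Section 6 contains the proofs, and Section 7 discusses the scope of the results.

## 2. Models and estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and put
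$$m(u)=\mathrm E(Y\mid X=u),\qquad \phi(r)=\Pr\{d(X,x)\le r\}.$$
Write $(X_{(j)},Y_{(j)})$ for the observations ordered by distance from $x$, and let $H_j=d(X_{(j)},x)$. The unweighted and kernel kNN estimators are
$$\bar Y_k=\frac1k\sum_{j\le k}Y_{(j)},\qquad \widehat m_k=\frac{\sum_jK(H_j/H_k)Y_{(j)}}{\sum_jK(H_j/H_k)},$$
with $0/0=0$. For integers $1\le k_1\le k_2\le n$, consider the families
$$\mathcal U=\{\bar Y_k:k_1\le k\le k_2\},\qquad \mathcal K=\{\widehat m_k:k_1\le k\le k_2\},$$
$$\mathcal W=\Big\{\sum_jw_jY_{(j)}:w_1\ge\dots\ge w_n\ge0,\ \sum_jw_j=1\Big\}.$$
For $\mathcal W$ we always take $k_1=1$ and $k_2=n$. This family is the convex hull of $\bar Y_1,\dots,\bar Y_n$. It contains every estimate built from a nonnegative nonincreasing kernel, however the kernel and the bandwidth are chosen.

For each family $\mathcal E$, let
$$\Delta(\mathcal E)=\min_{e\in\mathcal E}|e-m(x)|.$$
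Any rule that selects a member of $\mathcal E$ has error at least $\Delta(\mathcal E)$.

Our upper bounds use a pilot estimator that combines two known devices, medians of local means [3] and intersections of confidence intervals [11]. Let $B=\lceil8(q+1)\ln n\rceil$. For each integer $1\le s\le n/B$, cut $Y_{(1)},\dots,Y_{(Bs)}$ into $B$ consecutive blocks of size $s$. Let $\mu_s$ be a median of the block means, and put
$$I_s=[\mu_s-4/\sqrt s,\ \mu_s+4/\sqrt s].$$
The pilot $\check m$ is the midpoint of the last nonempty set among $I_1,\ I_1\cap I_2,\dots$. We define $\widetilde m(\mathcal E)$ as a member of $\mathcal E$ closest to $\check m$. This rule uses neither $\beta$ nor $\phi$.

## 3. Deviation bounds

We work under the following assumptions, with $0<\beta\le1$ and $q\ge2$.

**(A1)** The function $\phi$ is continuous, $\phi(0)=0$, and $\phi(r)>0$ for $r>0$.

**(A2)** $|m(u)-m(x)|\le d(u,x)^\beta$ for all $u\in\mathcal F$.

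**(A3)** $\mathrm E(|Y-m(X)|^q\mid X)\le1$ almost surely.

**(A4)** The kernel $K$ has bounded variation. For some $\kappa>0$ and $\rho\in(0,1]$, it takes values in $[\kappa,1]$ on $(0,\rho)$ or on $(0,\rho]$, and vanishes on the rest of $(0,\infty)$. Moreover, $b=\inf_{r>0}\phi(\rho r)/\phi(r)>0$.

Assumption (A4) is used only for $\mathcal K$. Its last condition is automatic if $\rho=1$; we allow $\rho<1$ because [16] takes $\rho=1/2$.

Fix any law of $X$ satisfying (A1). Let $\mathcal P_q$ be the class of laws of $(X,Y)$ with this marginal that satisfy (A2) and (A3). All our lower bounds use the regression operator
$$m_0(u)=\min\{d(u,x)^\beta,1\}.$$
For an accuracy $\varepsilon>0$, set
$$p=\phi(\varepsilon^{1/\beta}),\qquad N=\min\{k_2,\lfloor np/2\rfloor\}.$$
Thus $N$ is, roughly, the largest admissible number of neighbors whose bias is at most $\varepsilon$. We consider the range
$$\varepsilon\le\varepsilon_0,\qquad N\ge\max\{k_1,\ C_0\varepsilon^{-2}\ln n\}.\tag{2}$$

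**Theorem 3.1.** *Assume (A1). There are positive constants $c,C,C_0,\varepsilon_0$ such that, under (2),*
$$\sup_{\mathcal P_q}\Pr\{\Delta(\mathcal E)>\varepsilon/2\}\ge\frac{cA}{(\varepsilon N)^q},\qquad \sup_{\mathcal P_q}\Pr\{|\widetilde m(\mathcal E)-m(x)|>C\varepsilon\}\le\frac{CA}{(\varepsilon N)^q}$$
*in each of the following cases.*

*(i) $\mathcal E=\mathcal U$ and*
$$A=k_1+\frac{\sqrt{k_1}}\varepsilon+\varepsilon^{-3/2}+\varepsilon^{-q/(q-1)}.$$
*If $q=3$, the term $\varepsilon^{-3/2}$ is multiplied by $\sqrt{\ln(1/\varepsilon)}$ in the upper bound.*

*(ii) $\mathcal E=\mathcal W$ and $A=\varepsilon^{-q/(q-1)}$.*

*(iii) $\mathcal E=\mathcal K$ and $A=k_1$, provided that (A4) holds and $k_1\ge\max\{\varepsilon^{-2},C_0\ln n\}$.*

*The constants depend only on $q$, and also on $K$ and $b$ in case (iii).*

The least favorable errors in this theorem are discrete. A bounded density changes the order of the bound.

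**Theorem 3.2.** *Assume (A1)–(A3), and let $Y-m(X)$ be independent of $X$, with a law $\nu$ that has a bounded density. Put*
$$A=k_1+\sqrt{k_1}/\varepsilon+\varepsilon^{-4/3}.$$
*Under (2), with constants depending only on $q$ and $\nu$,*
$$\Pr\{|\widetilde m(\mathcal U)-m(x)|>C\varepsilon\}\le CA(\varepsilon N)^{-q}.$$
*If $m=m_0$, then also*
$$\Pr\{\Delta(\mathcal U)>\varepsilon/2\}\ge cA\,\nu([8\varepsilon N,\infty)).$$

The factor $A$ measures the expected number of neighbors that must be included before some admissible estimate is accurate. An error of size $C\varepsilon N$ among these neighbors cannot be avoided, and it cannot be averaged out before the bias takes over or the window ends. For a deterministic choice $k_1=k_2=N$, the factor $A$ is of order $N$.

## 4. Application: best almost-complete rates for data-driven selection

Call a rate $z_n$ *attainable* by a method over a class if some sequence of estimators of that kind has error $O_{a.co.}(z_n)$ under every law in the class. No uniformity over the class is required, so each negative statement below is witnessed by a law that does not depend on $n$.

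**(i) Polynomial small-ball probabilities.** Let $\mathcal P_q^{\rm dens}\subset\mathcal P_q$ consist of the laws covered by Theorem 3.2.

**Corollary 4.1.** *Assume (A1) and $\phi(r)\asymp r^D$ as $r\to0$, with $D>0$. Put $\gamma=D/\beta$, and define $q^*$ and $\theta^*$ as follows.*

| Method | Class | $q^*$ | $\theta^*$ |
|---|---|---|---|
| $\bar Y_k$, deterministic $k$ | $\mathcal P_q$ or $\mathcal P_q^{\rm dens}$ | $4+\gamma$ | $\dfrac{q-2}{q(1+\gamma)-\gamma}$ |
| $\bar Y_k$, data-driven $k\in[1,n]$ | $\mathcal P_q$ | $\dfrac72+\gamma$ | $\dfrac{q-1}{q(1+\gamma)+\max\{3/2,\,q/(q-1)\}}$ |
| $\bar Y_k$, data-driven $k\in[1,n]$ | $\mathcal P_q^{\rm dens}$ | $\dfrac{10}3+\gamma$ | $\dfrac{q-1}{q(1+\gamma)+4/3}$ |
| Data-driven member of $\mathcal W$ | $\mathcal P_q$ | $\dfrac{4+\gamma+\sqrt{(2+\gamma)^2+4}}2$ | $\dfrac{q-1}{q(1+\gamma)+q/(q-1)}$ |

*In each row, the rate $(\ln n/n)^{1/(2+\gamma)}$ is attainable if and only if $q\ge q^*$. If $2\le q<q^*$, the rate $n^{-\theta}$ is attainable for $0<\theta<\theta^*$ and is not attainable for $\theta>\theta^*$. In the last three rows, the positive statements hold for $\widetilde m$ and the negative statements hold even for $\Delta$.*

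**(ii) General functional designs with finite variance.** At $q=2$, selection makes the difference between convergence and its failure.

**Corollary 4.2.** *Assume (A1). No deterministic sequence $(k_n)$ makes $\bar Y_{k_n}$ converge almost completely to $m(x)$ under every law in $\mathcal P_2$. The estimator $\widetilde m(\mathcal U)$ with window $[1,n]$ does so. If also $\ln\phi(r)\ge-Cr^{-\alpha}$ for some $\alpha>0$ and all small $r$, then under every law in $\mathcal P_2$,*
$$|\widetilde m(\mathcal U)-m(x)|=O_{a.co.}\{(\ln n)^{-\beta/\alpha}\}.$$

The first assertion is a variant of the classical results on complete convergence [2, 12], included for comparison. The last applies with $\alpha=2$ to Brownian curves on $[0,1]$, the supremum norm and $x=0$.

**(iii) Selection within a balanced window.**

**Corollary 4.3.** *Under the assumptions of Corollary 4.1 and (A4), let $k_1\asymp k_2\asymp n^{2/(2+\gamma)}$ and $2\le q<4+\gamma$. There are a law in $\mathcal P_q$, with rescaled Student errors, and a number $\theta<1/(2+\gamma)$ such that*
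$$\sum_n\Pr\Big\{\min_{k_1\le k\le k_2}|\widehat m_k-m(x)|>n^{-\theta}/2\Big\}=\infty.$$

For example, take $X$ uniform on $[0,1]$, $x=0$, $\beta=1$, and $K$ constant on $(0,1/2)$. The hypotheses of [16] are met, and (1) asserts the almost-complete rate $n^{-1/3}\sqrt{\ln n}$. For each $q\in[2,5)$, Corollary 4.3 gives a law for which no selector in the window has this rate. The regression part of Theorem 3.1 in [16] and its Corollary 4.1 therefore need a stronger moment condition. This example does not concern the other operators treated there.

## 5. A numerical illustration

Take a Lipschitz regression function and a uniform design on an interval, so that $\gamma=1$. The usual rate exponent is $1/3$. Corollary 4.1 gives the following exponents and thresholds.

| Method | $q=2$ | $q=3$ | $q=4$ | $q^*$ |
|---|---|---|---|---|
| Deterministic $k$ | $0$ | $1/5$ | $2/7$ | $5$ |
| Data-driven $k$ | $1/6$ | $4/15$ | $6/19$ | $9/2$ |
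| Data-driven $k$, class $\mathcal P_q^{\rm dens}$ | $3/16$ | $3/11$ | $9/28$ | $13/3$ |
| Data-driven nonincreasing weights | $1/6$ | $4/15$ | $9/28$ | $(5+\sqrt{13})/2$ |

The second and fourth rows agree for $q\le3$. In that range, tuning the whole weight sequence gives no better exponent over $\mathcal P_q$ than tuning $k$ alone.

## 6. Proofs of the results of Sections 3 and 4

The constants $c$ and $C$ may change from line to line. We take $\varepsilon_0$ small and $C_0$ large. Write
$$\xi_j=Y_{(j)}-m(X_{(j)}),\qquad S_k=\xi_1+\dots+\xi_k,\qquad S_0=0.$$
Given the design $X_1,\dots,X_n$, the $\xi_j$ are independent and centered, with $\mathrm E|\xi_j|^q\le1$ and hence $\mathrm E\xi_j^2\le1$. Statements about this walk and its stopping times are conditional on the design. We set $\min\emptyset=\infty$.

*A design event.* The count $J=\#\{j:H_j^\beta\le\varepsilon\}$ is binomial with mean $np\ge2N$. Under (A4), $\widehat m_k$ gives positive weight to exactly the first $\ell(k)\le k$ neighbors, where $\ell(k)$ is nondecreasing. Conditioning on $H_k$ shows that $\ell(k)$ stochastically dominates a binomial variable with parameters $k-1$ and $b$.

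Let $\Omega$ be the event that $np/2\le J\le2np$ and, in the kernel case, that $\ell(k)\ge bk/2$ for all $k\ge k_1$. Chernoff's inequality gives $\Pr(\Omega)\ge1-n^{-q}$. On $\Omega$,
$$|m(X_{(j)})-m(x)|\le\varepsilon\quad(j\le N),\qquad \min\{k_2,J\}\le5N.\tag{3}$$

*Regular means.* A regular mean of length $\ell\le k_2$ is a quantity $\sum_{i\le\ell}w_iY_{(i)}/\sum_{i\le\ell}w_i$ with
$$\kappa\le w_i\le1,\qquad w_\ell+\sum_{i<\ell}|w_{i+1}-w_i|\le V.$$
Unweighted means are regular with $\kappa=V=1$. On $\Omega$, the members of $\mathcal K$ are regular with $V$ depending only on $K$. Summation by parts gives, for any real numbers $z_i$,
$$\Big|\sum_{i\le\ell}w_iz_i\Big|\le V\max_{j\le\ell}|z_1+\dots+z_j|.\tag{4}$$

We use three lemmas, proved at the end of the section. All of them assume (2).

**Lemma 6.1.** *Let $T\ge1$ be a stopping time such that $\max_{j\le N}|S_j|>\varepsilon N$ on $\{T>N\}$. Then*
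$$\Pr(T>N)\le C\,\mathrm E(T\wedge N)\,(\varepsilon N)^{-q}.$$

This lemma applies to each of
$$T_{\mathcal U}=\min\{k\ge k_1:|S_k|\le\varepsilon k\},\qquad T_\pm=\min\{k\ge1:\pm S_k\le\varepsilon k\},$$
$$T_{\mathcal K}=\min\{k\ge k_1:\max_{j\le k}|S_j|\le\varepsilon k\}.$$

**Lemma 6.2.** *For $T=T_{\mathcal U}$, $T_\pm$ and $T_{\mathcal K}$, we have $\mathrm E(T\wedge N)\le CA$, with $A$ as in the upper bounds of Theorem 3.1(i), (ii) and (iii), respectively. Under the assumptions of Theorem 3.2, this holds for $T_{\mathcal U}$ with the value of $A$ given there.*

For the lower bounds, say that a law is *of type $\nu$* if it belongs to $\mathcal P_q$, has $m=m_0$, and has conditional error law $\nu$ whenever
$$1/(4n)<\phi\{d(X,x)\}\le p.$$
Let $\Omega'=\Omega\cap\{\phi(H_1)>1/(4n)\}$. Since $\phi\{d(X,x)\}$ is uniform on $[0,1]$, we have $\Pr(\Omega')\ge1/2$. For a law of type $\nu$ and a design in $\Omega'$, the errors $\xi_1,\dots,\xi_N$ are independent with common law $\nu$. Put $C_1=(V+7)/\kappa$, which equals $8$ for unweighted means.

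**Lemma 6.3.** *Consider a law of type $\nu$, a design in $\Omega'$, and $M\ge C_1\varepsilon N$. Let $T$ be a stopping time with values in $\{1,\dots,N\}$ such that $|S_j|\le\varepsilon N$ for $j<T$. With probability at least $\frac12\nu([M,\infty))\,\mathrm ET$, every regular mean of length at least $T$ exceeds $\varepsilon/2$.*

### Proof of the upper bounds in Theorems 3.1 and 3.2

Fix a design in $\Omega$. The mean of $s$ errors exceeds $2/\sqrt s$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, the probability that this happens in at least half of the $B$ blocks, for some $s$, is at most $ne^{-B/8}\le n^{-q}$.

Put $s_*=\lfloor4/\varepsilon^2\rfloor$, so that $Bs_*\le N$. Outside the event just described, (3) gives
$$|\mu_s-m(x)|\le2/\sqrt s+\varepsilon\le4/\sqrt s\qquad(s\le s_*).$$
Hence $m(x)\in I_1\cap\dots\cap I_{s_*}$, and so $\check m\in I_{s_*}$. It follows that $|\check m-m(x)|\le8/\sqrt{s_*}\le5\varepsilon$, and therefore
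$$|\widetilde m(\mathcal E)-m(x)|\le\Delta(\mathcal E)+10\varepsilon.$$

By (3) and (4), we have the following implications.

- If $T_{\mathcal U}\le N$, then $\Delta(\mathcal U)\le2\varepsilon$.
- If $T_{\mathcal K}\le N$, then $\Delta(\mathcal K)\le\varepsilon+2V\varepsilon/(\kappa b)$.
- If $T_+\le N$ and $T_-\le N$, the interval $\mathcal W$ contains a point at most $m(x)+2\varepsilon$ and a point at least $m(x)-2\varepsilon$. Thus $\Delta(\mathcal W)\le2\varepsilon$.

Lemmas 6.1 and 6.2 now give the bounds, because $n^{-q}\le A(\varepsilon N)^{-q}$. ∎

### Proof of the lower bounds in Theorems 3.1 and 3.2

For later use, we allow any $M\ge C_1\varepsilon N$ and any law of the indicated type. Put $\omega=M^{-q}/4$. Since $M\ge1/\varepsilon$, we have $\omega\le\varepsilon^q/4$ and $\omega M\le\varepsilon/4$. Recall that $m_0\ge0$ and $m_0(x)=0$.

*Step 1: the term $k_1$.* Let $\mathcal E$ be $\mathcal U$ or $\mathcal K$, and let $\ell_0$ be the smallest length of its members. On $\Omega'$ we have $ck_1\le\ell_0\le N$. Take
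$$T=\ell_0\wedge\min\{j:|S_j|>\varepsilon N\}.$$
Kolmogorov's inequality gives $\Pr(T<\ell_0)\le1/(\varepsilon^2N)\le1/2$. By Lemma 6.3, for every law of type $\nu$,
$$\Pr\{\Delta(\mathcal E)>\varepsilon/2\}\ge ck_1\,\nu([M,\infty)).\tag{5}$$

*Step 2: the term $\varepsilon^{-q/(q-1)}$.* Put $\delta=16\varepsilon^{q/(q-1)}$, so that $\omega\le\delta$. Let $\nu_1$ give mass $\omega$ to $M$, mass $\delta$ to a point $-u$, and the remaining mass to $\varepsilon$. Choose $u$ so that the mean is zero. Then $0<u\le2\varepsilon/\delta$, and
$$\int|z|^q\,d\nu_1(z)\le\tfrac14+2^q16^{1-q}+\varepsilon^q\le1.$$
Take $T=N\wedge\min\{j:\xi_j\ne\varepsilon\}$. We have $\Pr(T\ge j)\ge(1-2\delta)^{j-1}$ for $j\le N$, and $N\ge1/\delta$. Hence $\mathrm ET\ge c/\delta$.

For $k<T$ we have $\bar Y_k\ge\varepsilon$. Lemma 6.3 handles all $k\ge T$, so every law of type $\nu_1$ satisfies
$$\Pr(\bar Y_k>\varepsilon/2\text{ for all }k\le k_2)\ge c\,\varepsilon^{-q/(q-1)}M^{-q}.\tag{6}$$
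On this event, all convex combinations of these means also exceed $\varepsilon/2$. Thus (6) applies to both $\mathcal U$ and $\mathcal W$.

*Step 3: a return-time bound.* Let $T$ be the first $j$ at which one of the following occurs: $j=N$; $|S_j|>\varepsilon N$; or $j\ge k_1$ and $|\bar Y_j|\le\varepsilon/2$. By Lemma 6.3, conditionally on a design in $\Omega'$,
$$\Pr\{\Delta(\mathcal U)>\varepsilon/2\}\ge\tfrac12\nu([M,\infty))\,\mathrm ET.\tag{7}$$

Let $h\le\varepsilon^{-2}$ be a positive integer and let $z>0$. Suppose that the event
$$G=\{S_h-\varepsilon h\ge z,\ \text{and }|\bar Y_j|>\varepsilon/2\text{ for }k_1\le j\le h\}$$
has probability at least $1/4$. We claim that
$$\mathrm ET\ge z/(16\varepsilon).\tag{8}$$

By Kolmogorov's inequality, $G'=G\cap\{\max_{j\le h}|S_j|\le\varepsilon N/2\}$ has probability at least $1/8$. Condition on the first $h$ errors, in $G'$. Let $\tau$ be the first $j>h$ with $S_j\notin(\varepsilon j,\varepsilon N]$. Then $\tau\le N$. Also $\tau\le T$, since $\bar Y_j\ge S_j/j$.

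At time $\tau$, either $S_\tau\le\varepsilon\tau$ or $S_\tau>\varepsilon N\ge2S_h$. In both cases,
$$S_\tau-\varepsilon\tau\le\frac{4(S_\tau-S_h)^2}{\varepsilon N}.$$
Optional stopping therefore gives
$$z-\varepsilon\,\mathrm E(\tau-h)\le\frac{4\,\mathrm E(\tau-h)}{\varepsilon N}\le\varepsilon\,\mathrm E(\tau-h).$$
So the conditional expectation of $T$ is at least $z/(2\varepsilon)$ on $G'$. This proves (8).

*Step 4: the terms $\sqrt{k_1}/\varepsilon$ and $\varepsilon^{-3/2}$.* If $k_1>\varepsilon^{-2}/400$, both terms are $O(k_1)$ and Step 1 suffices. Otherwise, put
$$h=\max\{k_1-1,\lfloor1/(6\varepsilon)\rfloor\},$$
so that $\varepsilon h\le\sqrt h/20$.

Let $\nu_2$ give mass $\omega$ to $M$ and divide the rest between $\varepsilon-\frac12$ and $\varepsilon+\frac12$ so that its mean is zero. Its absolute moment of order $q$ is at most $\frac14+(\frac12+\varepsilon)^q\le1$. Given that an error differs from $M$, its mean lies in $[-\varepsilon,0]$, and it equals $\varepsilon+\frac12$ with a probability in $[\frac12-2\varepsilon,\frac12]$.

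With probability at least $1-h\omega\ge0.99$, none of the first $h$ errors equals $M$. In that case (3) gives, for $j\le1/(6\varepsilon)$,
$$j\bar Y_j\in\tfrac12\mathbb Z+[\varepsilon j,2\varepsilon j].$$
Since $3\varepsilon j\le\frac12$, this set is at distance at least $\varepsilon j$ from zero. Hence $|\bar Y_j|\ge\varepsilon$ for all $j\in[k_1,h]$.

Under the same conditioning, $S_h$ is a shifted binomial variable with mean at least $-\sqrt h/20$ and standard deviation $\{\frac12+o(1)\}\sqrt h$ as $\varepsilon\to0$. By the Berry–Esseen theorem, $S_h\ge\sqrt h/10$ with probability at least $1-\Phi(0.3)-o(1)>1/3$, where $\Phi$ is the standard normal distribution function. Thus (8) holds with $z=\sqrt h/20$. By (7), every law of type $\nu_2$ satisfies
$$\Pr\{\Delta(\mathcal U)>\varepsilon/2\}\ge c\big(\sqrt{k_1}/\varepsilon+\varepsilon^{-3/2}\big)M^{-q}.\tag{9}$$

Take $M=C_1\varepsilon N$, and let the errors be independent of $X$ with law $\nu_1$ or $\nu_2$. Then (5), (6) and (9) prove the lower bounds of Theorem 3.1.

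*Step 5: errors with a bounded density.* Let $\sigma^2\in(0,1]$ be the variance of $\nu$. Gnedenko's local limit theorem [20, Chapter VII] states that, for independent identically distributed centered variables with a bounded density and finite variance, the density of $S_j/\sqrt j$ converges uniformly to the normal density. Consequently,
$$\text{the density of }S_j\text{ is at most }C/\sqrt j\quad\text{for all }j\ge1.\tag{10}$$
By Step 1, we may assume $k_1\le\sigma^2\varepsilon^{-2}/400$. From (10), for a small enough constant $c_1>0$,
$$\sum_{j\le c_1\varepsilon^{-2/3}}\Pr(|\bar Y_j|\le\varepsilon/2)\le C\varepsilon\sum_{j\le c_1\varepsilon^{-2/3}}\sqrt j\le\frac1{10}.$$
Take $h=\max\{k_1-1,\lfloor c_1\varepsilon^{-2/3}\rfloor\}$. Then $\varepsilon h\le\sigma\sqrt h/20$, and the central limit theorem gives $\Pr(S_h\ge\sigma\sqrt h/10)\ge0.4$. Hence (8) holds with $z=\sigma\sqrt h/20$. Combining (5) and (7), with $M=8\varepsilon N$, proves the lower bound of Theorem 3.2. ∎

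### Proof of Corollary 4.1

Here $p\asymp\varepsilon^\gamma$. In the last three rows, take $k_1=1$ and $k_2=n$. Then $A\asymp\varepsilon^{-a}$, apart from the logarithm at $q=3$, where $a$ equals $\max\{3/2,q/(q-1)\}$, $4/3$ and $q/(q-1)$, respectively. The upper bounds have order
$$\varepsilon^{-a}(n\varepsilon^{1+\gamma})^{-q}.\tag{11}$$
In the first row, take $k_1=k_2=\lfloor np/2\rfloor$, which gives a bound of order $(n\varepsilon^\gamma)^{1-q}\varepsilon^{-q}$. In every row, direct calculation shows that $q\ge q^*$ is equivalent to $\theta^*\ge1/(2+\gamma)$. In the last three rows it is also equivalent to $q-a\ge2+\gamma$.

*Positive statements.* If $q<q^*$ and $\varepsilon=n^{-\theta}$ with $0<\theta<\theta^*$, then (2) holds for large $n$ and the bounds are summable.

If $q\ge q^*$, take $\varepsilon=L(\ln n/n)^{1/(2+\gamma)}$ with $L$ large enough for (2). Then (11) is at most $C\varepsilon^{q-a}(\ln n)^{-q}\le Cn^{-1}(\ln n)^{1-q}$. The bound for the first row is at most $Cn^{-1}(\ln n)^{2-q}$. Both are summable, because $q^*>3$.

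*Negative statements.* Let $q<q^*$ and $\theta>\theta^*$. Choose $\theta'$ with $\theta^*<\theta'<\min\{\theta,1/(2+\gamma)\}$. It suffices to find one law under which errors of order $n^{-\theta'}$ have nonsummable probabilities.

For the third row, take $m=m_0$ and Student errors with $q'>q$ degrees of freedom, rescaled to satisfy (A3). With $\varepsilon=n^{-\theta'}$, Theorem 3.2 gives a lower bound of order (11), with $q'$ in place of $q$. This is not summable if $q'$ is close to $q$.

For the first row, use the same law and the same $\varepsilon$. For symmetric errors independent of $X$, Lévy's inequality gives
$$\Pr(\bar Y_k>\varepsilon)\ge\Pr(S_k>\varepsilon k)\ge\tfrac14\Pr\big(\max_{j\le k}|\xi_j|>\varepsilon k\big)\ge\tfrac18\min\{1,k\Pr(|\xi_1|>\varepsilon k)\}.\tag{12}$$
If $k\ge4np$, then $J<k/2$ with probability at least $1/2$, and the bias then exceeds $\varepsilon/2$. By symmetry, $\Pr(\bar Y_k>\varepsilon/2)\ge1/4$ in this case. Using (12) for $k<4np$, we obtain for every $k$
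$$\Pr(\bar Y_k>\varepsilon/2)\ge c\min\{1,(np)^{1-q'}\varepsilon^{-q'}\}.$$
Again, this is not summable if $q'$ is close to $q$.

For the second and fourth rows, we place the least favorable error laws on disjoint shells. Given integers $n_i$, put
$$\varepsilon_i=n_i^{-\theta'},\qquad p_i=\phi(\varepsilon_i^{1/\beta}),\qquad M_i=8\varepsilon_in_ip_i.$$
Take $n_1$ large, and let the sequence increase so fast that $n_{i+1}>2n_i$ and $p_{i+1}\le1/(8n_i)$. Let $m=m_0$. On the shell $p_{i+1}<\phi\{d(X,x)\}\le p_i$, give the error the law $\nu_1$ if $a=q/(q-1)$, and the law $\nu_2$ otherwise, with parameters $(\varepsilon_i,M_i)$. Let the error be zero elsewhere.

This defines one law in $\mathcal P_q$. For $n_i\le n\le2n_i$ and $\varepsilon=\varepsilon_i$, it has the required type, (2) holds, and $M_i\ge8\varepsilon_iN$. By (6) or (9),
$$\sum_{n=n_i}^{2n_i}\Pr(\Delta>\varepsilon_i/2)\ge c\,n_i\,\varepsilon_i^{-a}(n_i\varepsilon_i^{1+\gamma})^{-q}.$$
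The right side tends to infinity because $\theta'>\theta^*$. ∎

### Proof of Corollary 4.2

Suppose first that $k_n\ge\delta n$ infinitely often, for some $\delta>0$. Take $Y=m_0(X)$ and a fixed $\varepsilon\in(0,1)$ with $4p\le\delta$. As above, $\Pr(\bar Y_{k_n}>\varepsilon/2)\ge1/2$ infinitely often.

Suppose now that $k_n=o(n)$, and let $Q(t)=\sum_{n:k_n<t}k_n$. If $Q(t)\le Ct^2$ for all $t\ge1$, summing over dyadic intervals gives $\#\{n:k_n<t\}\le4Ct$, which contradicts $k_n=o(n)$. We may therefore choose $t_i\ge1$ with $Q(t_i)\ge2^it_i^2$ for $i\ge1$.

Take $m=m_0$ and a symmetric error $\xi$, independent of $X$, whose absolute value puts mass $2^{-i}t_i^{-2}$ at $t_i$ for each $i$ and the rest at zero. Then $\mathrm E\xi^2=1$, while
$$\sum_nk_n\Pr(|\xi|>k_n)=\mathrm EQ(|\xi|)=\infty.$$
By (12) with $\varepsilon=1$, almost-complete convergence fails.

For $\widetilde m(\mathcal U)$, Theorem 3.1(i) gives the bound $C\varepsilon^{-4}(np)^{-2}$, which is summable for each small fixed $\varepsilon$. Under the additional condition on $\phi$, take $\varepsilon=L(\ln n)^{-\beta/\alpha}$ with $L$ so large that $p\ge n^{-1/4}$. Then (2) holds for large $n$, and the bound remains summable. ∎

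### Proof of Corollary 4.3

Take $m=m_0$ and rescaled Student errors with $q'\in(q,4+\gamma)$ degrees of freedom. Let $\varepsilon=n^{-\theta}$ with $0<\theta<1/(2+\gamma)$. For large $n$, we have $N=k_2$ and the conditions of Theorem 3.1(iii) hold. By (5),
$$\Pr\{\Delta(\mathcal K)>\varepsilon/2\}\ge ck_1^{1-q'}n^{\theta q'}.$$
As $\theta\uparrow1/(2+\gamma)$, the exponent of $n$ on the right tends to $(2-q')/(2+\gamma)>-1$. ∎

### Proof of Lemma 6.1

Kolmogorov's inequality for the stopped martingale gives, for every $k$ and $t>0$,
$$\Pr\big(T>k,\ \max_{j\le k}|S_j|>t\big)\le\mathrm E(T\wedge k)/t^2.\tag{13}$$
This proves the lemma for $q=2$.

For $q>2$, we use a truncation argument of Fuk–Nagaev type [10]. Put
$$t=\varepsilon N,\qquad y=\frac{(q-2)t}{4q},\qquad\lambda=\frac{2q\ln t}t.$$
Since $\{T\ge j\}$ is independent of $\xi_j$, the probability that $|\xi_j|>y$ for some $j\le T\wedge N$ is at most $\mathrm E(T\wedge N)y^{-q}$.

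Next, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives
$$\mathrm E\big(e^{\lambda\xi_j}\mathbf 1_{\{\xi_j\le y\}}\big)\le1+\lambda^2+e^{\lambda y}\Pr(\lambda\xi_j>1)\le\Lambda,\qquad\Lambda=\exp(\lambda^2+\lambda^qe^{\lambda y}).$$
Hence $\Lambda^{-j}\prod_{i\le j}e^{\lambda\xi_i}\mathbf 1_{\{\xi_i\le y\}}$ is a nonnegative supermartingale. Its maximal inequality, used for both signs of the errors, yields
$$\Pr\big(\max_{j\le N}|S_j|>t,\ \max_{j\le N}|\xi_j|\le y\big)\le2\exp(-\lambda t+N\lambda^2+N\lambda^qe^{\lambda y}).$$
By (2), $e\le t\le n$ and $N\le t^2/(4q\ln t)$. Therefore $N\lambda^2\le q\ln t$ and
$$N\lambda^qe^{\lambda y}\le(2q\ln t)^qt^{-(q-2)/2}\le C.$$
The last probability is thus at most $Ct^{-q}$. The two events just bounded cover $\{T>N\}$, and $\mathrm E(T\wedge N)\ge1$. ∎

### Proof of Lemma 6.2

*(a) The time $T_{\mathcal K}$.* Let $T$ be $T_{\mathcal K}$ or $T_{\mathcal U}$, and put $f(k)=\mathrm E(T\wedge k)$. For $k\ge k_1$, (13) gives
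$$f(k+1)-f(k)=\Pr(T>k)\le f(k)/(\varepsilon k)^2.$$
Let $k_*=\max\{k_1,\lceil\varepsilon^{-2}\rceil\}\le N$. Since $\sum_{k\ge k_*}(\varepsilon k)^{-2}\le2$,
$$f(N)\le e^2f(k_*).\tag{14}$$
In the kernel case, $f(k_*)\le k_*=k_1$, as required.

*(b) The times $T_\pm$.* Any bounded stopping time $\tau\ge1$ satisfies
$$\mathrm E|\xi_\tau|\le\Big(\mathrm E\sum_{j\le\tau}|\xi_j|^q\Big)^{1/q}\le(\mathrm E\tau)^{1/q}\le\frac\varepsilon4\mathrm E\tau+C\varepsilon^{-1/(q-1)}.\tag{15}$$
For $\tau=T_+\wedge N$, we have $S_\tau\ge\varepsilon(\tau-1)-|\xi_\tau|$ and $\mathrm ES_\tau=0$. Thus (15) gives $\mathrm E\tau\le C\varepsilon^{-q/(q-1)}$. Changing signs gives the same bound for $T_-$.

*(c) The time $T_{\mathcal U}$ for general errors.* Put $\tau=T_{\mathcal U}\wedge N$ and
$$g_k=\mathrm E\big[(|\xi_k|-|S_{k-1}|)_+\mathbf 1_{\{\tau\ge k\}}\big],\qquad k_1<k\le N.$$
These terms account for jumps across the target interval. For real $s\ne0$ and $z$,
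$$|s+z|\le|s|+\operatorname{sgn}(s)z+2(|z|-|s|)_+.$$
It follows that $\mathrm E|S_\tau|\le\sqrt{k_1}+2\sum_kg_k$. On the other hand, $|S_\tau|\ge\varepsilon(\tau-k_1)-|\xi_\tau|$. By (15),
$$\tfrac34\varepsilon\,\mathrm E\tau\le\varepsilon k_1+\sqrt{k_1}+C\varepsilon^{-1/(q-1)}+2\sum_kg_k.\tag{16}$$

Put $a_k=\varepsilon(k-1)$ and $k_0=\lceil4\varepsilon^{-q/(q-1)}\rceil\le N$. For $k>k_1$, we have $|S_{k-1}|>a_k$ on $\{\tau\ge k\}$. If also $k>k_0$, then
$$g_k\le a_k^{1-q}\Pr(\tau\ge k)\le\tfrac14\varepsilon\Pr(\tau\ge k).$$
These indices contribute at most $\frac12\varepsilon\,\mathrm E\tau$ to the right side of (16).

For $k\le k_0$, let $\xi_k'$ be an independent copy of $\xi_k$, and define
$$\zeta_k=|\xi_k-\xi_k'|\mathbf 1_{\{|\xi_k-\xi_k'|>a_k\}},\qquad\chi_k(t)=\mathrm E\{1-\cos(t\zeta_k)\}.$$
By Jensen's inequality, replacing $\xi_k$ by $\xi_k-\xi_k'$ can only increase $g_k$. Since $|S_{k-1}|>a_k$ on $\{\tau\ge k\}$, this gives $g_k\le\mathrm E(\zeta_k-|S_{k-1}|)_+$.

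We have $0\le\chi_j(t)\le1-|\mathrm Ee^{it\xi_j}|^2$. Hence $\chi_j\le1$ and $|\mathrm Ee^{it\xi_j}|\le e^{-\chi_j(t)/2}$. Fejér's formula
$$(a-|s|)_+=\frac1\pi\int_{\mathbb R}\frac{1-\cos(ta)}{t^2}\cos(ts)\,dt\qquad(a\ge0),$$
together with independence, now yields
$$\sum_{k_1<k\le k_0}g_k\le\frac1\pi\int_{\mathbb R}\sum_{k\le k_0}\chi_k(t)\exp\Big\{-\frac12\sum_{j<k}\chi_j(t)\Big\}\frac{dt}{t^2}.$$

Because $z\le3(1-e^{-z/2})$ on $[0,1]$, the sum in the integrand is at most $3$, by telescoping. It is also at most $vt^2/2$, where $v=\sum_{k\le k_0}\mathrm E\zeta_k^2$. The integral is therefore at most $C\sqrt v$, and (16) becomes
$$\mathrm E\tau\le C\big\{k_1+\sqrt{k_1}/\varepsilon+\varepsilon^{-q/(q-1)}+\sqrt v/\varepsilon\big\}.$$

Finally, the moment condition gives $\mathrm E\zeta_k^2\le C(1+a_k)^{2-q}$. Thus
$$v\le\frac C\varepsilon\int_0^{\varepsilon k_0}(1+u)^{2-q}\,du\le C\times\begin{cases}\varepsilon^{-1},&q>3,\\ \varepsilon^{-1}\ln(1/\varepsilon),&q=3,\\ \varepsilon^{-2/(q-1)},&2\le q<3.\end{cases}$$
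This is the required bound.

*(d) The time $T_{\mathcal U}$ for errors with a bounded density.* We adapt the time-reversal argument used for the range of a random walk [7]. Put $h=\max\{k_1,\lceil\varepsilon^{-2/3}\rceil\}$ and $w=h^{-1/2}\le\varepsilon h$. For $h\le k\le N$,
$$\Pr(T_{\mathcal U}>k)\le P_k,\qquad P_k=\Pr(|S_j|>w\text{ for }h\le j\le k).$$
Call a time $i\in\{1,\dots,k\}$ *fresh* if $|S_i-S_l|>w$ for all $0\le l\le i-h$. Reversing the first $i$ errors shows that $i$ is fresh with probability at least $P_k$.

Partition $\mathbb R$ into intervals of length $w$. A fresh visit to an interval must occur fewer than $h$ steps after the first visit to it. By the strong Markov property and (10), given the past at that first visit, the expected number of visits in this period is at most
$$1+Cw\sum_{1\le j<h}j^{-1/2}\le C.$$
By Doob's inequality, the expected number of intervals visited by time $k$ is at most
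$$2+\frac2w\,\mathrm E\max_{j\le k}|S_j|\le2+4\sqrt{kh}.$$
Counting fresh times gives $kP_k\le C\sqrt{kh}$. Hence $\Pr(T_{\mathcal U}>k)\le C\sqrt{h/k}$, a bound that is trivial for $1\le k<h$. Summing it and using (14),
$$\mathrm E(T_{\mathcal U}\wedge N)\le C\sqrt{hk_*}\le C\big(k_1+\sqrt{k_1}/\varepsilon+\varepsilon^{-4/3}\big).\qquad∎$$

### Proof of Lemma 6.3

For $j\le N$, let $E_j=\{T\ge j,\ \xi_j\ge M\}$. Since $M>2\varepsilon N$, we have $S_j>\varepsilon N$ on $E_j$, and so $T=j$. The events $E_j$ are therefore disjoint, and
$$\sum_{j\le N}\Pr(E_j)=\nu([M,\infty))\,\mathrm ET.$$

Put $\eta=\kappa/(2V)$ and
$$F_j=\{|S_i-S_j|\le\eta\varepsilon(i+N)\text{ for all }j<i\le n\}.$$
This event is independent of $E_j$. By the Hájek–Rényi inequality,
$$\Pr(F_j^c)\le\sum_{i>j}\frac1{\eta^2\varepsilon^2(i+N)^2}\le\frac1{\eta^2\varepsilon^2N}\le\frac12.$$

On $E_j\cap F_j$, consider a regular mean of length $\ell\ge j$. By (3), all but at most $5N$ of its neighbors have $m_0(X_{(i)})>\varepsilon$. Hence
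$$\sum_{i\le\ell}w_i\{m_0(X_{(i)})-\varepsilon/2\}\ge\kappa\varepsilon\ell/2-5\varepsilon N.$$
If $\xi_j$ is replaced by zero, the partial sums of the errors up to time $\ell$ are at most $\varepsilon N+\eta\varepsilon(\ell+N)$ in absolute value. By (4),
$$\sum_{i\le\ell}w_i\xi_i\ge\kappa M-V\varepsilon N-\kappa\varepsilon(\ell+N)/2.$$
Adding the two inequalities gives
$$\sum_{i\le\ell}w_i(Y_{(i)}-\varepsilon/2)\ge\kappa M-(V+6)\varepsilon N>0.$$
So all regular means of length at least $T$ exceed $\varepsilon/2$ on $\bigcup_j(E_j\cap F_j)$. This event has probability at least $\frac12\nu([M,\infty))\,\mathrm ET$. ∎

## 7. Concluding remarks

A bound that is uniform in the number of neighbors treats the randomness of $k$ as something to be controlled. Under a finite moment condition, that randomness can improve the almost-complete rate exponent over every deterministic choice. Corollary 4.1 gives the exact size of the improvement for unweighted means and polynomial small-ball probabilities.

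The remaining obstruction comes from averaging. Our proof shows that the pilot $\check m$ attains the usual rate for every $q\ge2$, in agreement with [3]. The selector $\widetilde m$ thus serves to establish sharpness, and we do not claim that it is preferable to its pilot. Our negative statements concern deviation probabilities and almost-complete rates at a fixed point. They do not exclude faster rates in probability or almost surely.

Two questions remain open. Theorem 3.1(i) leaves a factor $\sqrt{\ln(1/\varepsilon)}$ undetermined at $q=3$, which affects none of the exponents or thresholds. For a fixed nonconstant kernel, we have determined the order only when $k_1\ge\max\{\varepsilon^{-2},C_0\ln n\}$. For wider windows, Theorem 3.1(ii) gives a lower bound for every nonincreasing kernel, but the exact order may depend on the kernel and the design.
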